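\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\AR}{AR}
\DeclareMathOperator{\MR}{MR}

\title{Agnostic Control without a Learning Phase:\\ Sharp Regret for a System with Unknown Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies finite-horizon linear-quadratic control of a system that has an unknown constant drift $a\in\R^d$ and is observed through a noisy sensor. For control that starts immediately, Gurevich, Goswami, Fefferman and Rowley minimized the worst-case multiplicative regret on the condition that a certain matrix equation has a solution, and found that the worst-case additive regret diverges. We remove the condition. For every linear system with an identifiable drift, exactly one strategy minimizes the worst-case multiplicative regret, and it is Bayesian for a possibly singular Gaussian prior. The earlier equation turns out to have no solution on short horizons unless the two cost matrices are proportional. We then determine the least possible growth of the additive regret as $|a|\to\infty$. In the original model it has order $|a|^{4/3}(\log|a|)^{1/3}$, with an explicit constant, whereas every Gaussian prior gives order $|a|^2$. A single thresholding strategy attains this constant in all directions, and its worst-case multiplicative regret can be made arbitrarily close to the minimum.
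\end{abstract}

\section{Introduction}
A damaged vehicle may be pushed off course by a force whose direction and size are both unknown. Its controller must respond before the sensors have revealed much. If it trusts the first measurements, it wastes effort on noise when the force is small. If it waits, it falls behind when the force is large. We ask how well one controller can do for forces of all sizes at once.

Questions of this kind are the subject of \emph{agnostic control}, in which the horizon is fixed, no prior is given, and a strategy is compared with an opponent who knows the missing parameter. Fefferman, Guill\'en Pegueroles, Rowley and Weber \cite{toy} treated a scalar particle with unknown drift and a perfect sensor. Later papers \cite{bounded,range,almost} treat a fully observed scalar system in which the unknown parameter multiplies the state. The use of Bayesian strategies in minimax control is older; see, for example, \cite{TS}. In distributionally robust control, Ta\c{s}kesen, Iancu, Ko\c{c}yi\u{g}it and Kuhn \cite{TIKK} use a least favorable Gaussian noise law to prove that a linear policy minimizes the worst-case cost. Closer to our problem, Fiechtner and Blanchet \cite{FB} study additive regret for a fully observed discrete-time system whose noise has unknown moments in a bounded set. They reduce control to sequential estimation, find the best affine policy by a concave maximization, and obtain a long-horizon expansion involving $\log T-\log\log T$. In their problem affine policies need not be exactly optimal, and the drift cannot be arbitrarily large.

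Our starting point is the paper of Gurevich, Goswami, Fefferman and Rowley \cite{GGFR}, which allows an unrestricted vector drift and a noisy sensor. For multiplicative regret, they show that a Gaussian prior gives an optimal strategy if its covariance solves a matrix equation that makes the regret constant. They solve this equation numerically in scalar examples, but do not prove that it has a solution. For additive regret, they allow a free observation period $[0,T_0]$. They show, with details in the scalar case, that a flat prior is then optimal and that its regret diverges at least logarithmically as $T_0\to0$. This leaves no optimality criterion based on additive regret in their case of main interest, $T_0=0$.

We improve both results. Theorem~\ref{thm:mult} gives the unique optimal strategy for multiplicative regret, in every dimension and for general linear dynamics, with no solvability hypothesis. Theorem~\ref{thm:horizon} evaluates its regret on short and long horizons, and shows that the equation of \cite{GGFR} typically has no solution on short ones. Theorem~\ref{thm:main} determines the best additive regret when $T_0=0$. For the scalar model with unit cost weights, horizon $T$ and sensor noise level $\sigma$, the answer is
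\begin{equation}\label{eq:headline}
(2+o(1))\,(1-\sech T)^2\,\sigma^{2/3}\,|a|^{4/3}(\log|a|)^{1/3}\qquad\text{as }|a|\to\infty .
\end{equation}
One strategy attains \eqref{eq:headline} while being nearly optimal for multiplicative regret. No strategy whose cost is finite at even one value of $a$ can improve the constant along any sequence of drifts tending to infinity.

Several of our tools come from earlier work. The separation of the drift from the state filter is due to Friedland \cite{Friedland}, and our reduction to estimation is a partially observed counterpart of the one in \cite{FB}. The Bayesian lower bound on regret is the one used in \cite{toy,GGFR}. The logarithmic threshold, and the change of measure showing that it is necessary, follow ideas of Lepski \cite{Lepski} and of Brown and Low \cite{BL} in adaptive estimation.

Section~\ref{sec:problem} states the problem and reduces it to estimation. Section~\ref{sec:bayes} computes the regret of Bayesian strategies. Section~\ref{sec:agnostic} contains the main results, and Section~\ref{sec:conclusions} lists some open questions. The appendices contain the proofs.

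\section{Problem Formulation}\label{sec:problem}
On the interval $[0,T]$, a state $q$ and a measurement $y$ evolve by
\begin{equation}\label{eq:system}
dq=(Aq+Bu+Da)\,dt+dW,\qquad dy=Hq\,dt+dV,\qquad y(0)=0 .
\end{equation}
The constant matrices $A,B,D,H$ are known and $a\in\R^d$ is not. The Wiener processes $W,V$ have covariances $t\Sigma_W,t\Sigma_V$, and $q(0)\sim\cN(0,\Sigma_0)$; these three are independent. The control $u$ vanishes before a given time $T_0\in[0,T)$, and its cost is
\[
J_u(a)=\E_a\int_{T_0}^T\big(q^\top Qq+u^\top Ru\big)\,dt .
\]
We assume throughout that $Q,R,\Sigma_W,\Sigma_V\succ0$, that $\Sigma_0\succeq0$, and that the drift is identifiable:
\begin{equation}\label{eq:ident}
HA^jDa=0\ \text{ for all }j\ge0\quad\Longrightarrow\quad a=0 .
\end{equation}
For some results we assume in addition that there is an integer $k\ge1$ such that
\begin{equation}\label{eq:degree}
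HA^jD=0\ \text{ for }0\le j<k-1,\qquad HA^{k-1}D\ \text{ is injective}.
\end{equation}
In that case we put
\[
m=2k+1,\qquad \Gamma_0=\frac{(HA^{k-1}D)^\top\Sigma_V^{-1}HA^{k-1}D}{m\,(k!)^2}.
\]
The system of \cite{GGFR} has $A=0$ and $B=D=H=\Sigma_W=I$. We call it the \emph{basic model}. It satisfies \eqref{eq:degree} with $k=1$, $m=3$ and $\Gamma_0=\Sigma_V^{-1}/3$. An unknown force on a mass whose position is measured gives $k=2$.

Let $q^u(t)=\int_0^te^{A(t-s)}Bu(s)\,ds$. The controller can compute $y^0(t)=y(t)-\int_0^tHq^u\,ds$, which is the measurement it would have received with no control. Let $(\cF_t)$ be the filtration of $y^0$, and let $\PP_a$ denote probability when the drift is $a$. A \emph{strategy} is a progressively measurable functional $u$ of $y^0$ with $\int|u|^2dt<\infty$ almost surely. This standard convention includes every feedback law, linear or not, whose closed loop determines $y$ causally from $y^0$. We identify strategies that agree almost surely at almost every time.

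\subsection{Notions of Optimality}
An opponent who knows $a$ and has the same sensor pays $J_o(a)=\inf_uJ_u(a)$. As in \cite{toy,GGFR}, the additive and multiplicative regrets of $u$ are
\[
\AR_u(a)=J_u(a)-J_o(a),\qquad \MR_u(a)=J_u(a)/J_o(a).
\]
We write $\AR^*=\inf_u\sup_a\AR_u(a)$ and $\MR^*=\inf_u\sup_a\MR_u(a)$. A strategy is \emph{Bayesian} for a prior $\mu$ if it minimizes $\int J_u\,d\mu$.

\subsection{Control Reduces to Estimation}
Define deterministic matrix functions by
\begin{align*}
\dot P&=AP+PA^\top+\Sigma_W-PH^\top\Sigma_V^{-1}HP, & P(0)&=\Sigma_0,\\
\dot\Phi&=(A-KH)\Phi+D,\qquad K=PH^\top\Sigma_V^{-1}, & \Phi(0)&=0,\\
-\dot S&=A^\top S+SA+Q-SBR^{-1}B^\top S, & S(T)&=0,\\
-\dot U&=(A-BR^{-1}B^\top S)^\top U+SD, & U(T)&=0,\\
-\dot N&=D^\top U+U^\top D-U^\top BR^{-1}B^\top U, & N(T)&=0,
\end{align*}
and set
\[
h=\Sigma_V^{-1/2}H\Phi,\qquad \Gamma(t)=\int_0^th^\top h\,ds,\qquad L=R^{-1/2}B^\top(S\Phi+U),\qquad M=L^\top L .
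\]
None of these depends on $T_0$. The controller runs the Kalman filter $p$ for zero drift and accumulates its residuals:
\[
dp=(Ap+Bu)\,dt+K(dy-Hp\,dt),\qquad dZ=\Sigma_V^{-1/2}(dy-Hp\,dt),\qquad d\xi=h^\top dZ,
\]
with $p,Z,\xi$ starting at zero. On $[T_0,T]$ we write the control as
\begin{equation}\label{eq:uv}
u=-R^{-1}B^\top Sp-R^{-1/2}v .
\end{equation}

\begin{lemma}\label{lem:reduction}
\begin{enumerate}
\item[(i)] The process $\xi$ does not depend on the strategy. Under $\PP_a$ we have $\xi(t)\sim\cN(\Gamma(t)a,\Gamma(t))$, and
\begin{equation}\label{eq:LR}
\frac{d\PP_a}{d\PP_0}\Big|_{\cF_t}=\exp\big(a^\top\xi(t)-\tfrac12a^\top\Gamma(t)a\big).
\end{equation}
\item[(ii)] Formula \eqref{eq:uv} is a bijection between strategies $u$ and progressively measurable processes $v$ with square-integrable paths. For every $a$,
\begin{equation}\label{eq:regret}
\AR_u(a)=\E_a\int_{T_0}^T|v(t)-L(t)a|^2\,dt .
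\end{equation}
\item[(iii)] $J_o(a)=a^\top Xa+Y$, where $X\succ0$ and $Y>0$ are given by \eqref{eq:XY} below.
\item[(iv)] $\Gamma(t)\succ0$ for $t>0$. Under \eqref{eq:degree}, $\Gamma(t)=t^m(\Gamma_0+O(t))$ as $t\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

Thus choosing a strategy amounts to choosing an estimate $v(t)$ of $L(t)a$ at each time, and $\Gamma(t)$ is the Fisher information available for it.

In the basic model the control equations can be solved explicitly. With $\Omega=(R^{-1/2}QR^{-1/2})^{1/2}$, substitution verifies that
\begin{equation}\label{eq:explicit}
\begin{gathered}
S(T-s)=R^{1/2}\,\Omega\tanh(s\Omega)\,R^{1/2},\qquad U(T-s)=R^{1/2}\big(I-\sech(s\Omega)\big)R^{1/2},\\
N(T-s)=R^{1/2}\big(sI-\Omega^{-1}\tanh(s\Omega)\big)R^{1/2}.
\end{gathered}
\end{equation}
In particular, $L(0)=(I-\sech(T\Omega))R^{1/2}$ is invertible.

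\section{Bayesian Strategies for Gaussian Priors}\label{sec:bayes}
Let $\mu_\Sigma=\cN(0,\Sigma)$, where $\Sigma\succeq0$ may be singular, and put
\[
\Pi_\Sigma(t)=(I+\Sigma\Gamma(t))^{-1}\Sigma=\Sigma^{1/2}\big(I+\Sigma^{1/2}\Gamma(t)\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}.
\]
For invertible $\Sigma$ this equals $(\Sigma^{-1}+\Gamma)^{-1}$. By continuity, every $\Sigma\succeq0$ therefore satisfies $\Pi_\Sigma\preceq\Sigma$, and $\Pi_\Sigma\preceq\Gamma^{-1}$ for $t>0$. For the same reason, in the operator norm,
\begin{equation}\label{eq:Pinorm}
\frac{\|\Sigma\|}{1+\gamma_2\|\Sigma\|}\le\|\Pi_\Sigma(t)\|\le\frac{\|\Sigma\|}{1+\gamma_1\|\Sigma\|}\qquad\text{if }\ 0\preceq\gamma_1I\preceq\Gamma(t)\preceq\gamma_2I .
\end{equation}
Let $\cB_\Sigma$ be the strategy with $v=L\Pi_\Sigma\xi$, and define
\begin{gather*}
f(\Sigma)=\int_{T_0}^T\tr(M\Pi_\Sigma)\,dt,\qquad g(\Sigma)=\int_{T_0}^T\tr(M\Pi_\Sigma\Gamma\Pi_\Sigma)\,dt,\\
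G(\Sigma)=\int_{T_0}^T(I+\Gamma\Sigma)^{-1}M(I+\Sigma\Gamma)^{-1}\,dt .
\end{gather*}

\begin{lemma}\label{lem:bayes}
Every strategy satisfies $\int\AR_u\,d\mu_\Sigma\ge f(\Sigma)$, with equality exactly when $u=\cB_\Sigma$. Moreover,
\begin{equation}\label{eq:bayesregret}
\AR_{\cB_\Sigma}(a)=a^\top G(\Sigma)a+g(\Sigma),\qquad f(\Sigma)=\tr(G(\Sigma)\Sigma)+g(\Sigma),
\end{equation}
and $f$ is concave with gradient $G$.
\end{lemma}
\begin{proof}
Write $a=\Sigma^{1/2}b$ with $b$ standard normal. Bayes' formula and \eqref{eq:LR} show that the law of $a$ given $\cF_t$ is $\cN(\Pi_\Sigma\xi,\Pi_\Sigma)$. Hence \eqref{eq:regret} gives
\[
\int\AR_u\,d\mu_\Sigma=f(\Sigma)+\int\E_a\int_{T_0}^T|v-L\Pi_\Sigma\xi|^2\,dt\,d\mu_\Sigma(a).
\]
The measures $\PP_a$ are equivalent on $\cF_T$, so the last term vanishes only for $\cB_\Sigma$. Under $\PP_a$, the error $\Pi_\Sigma\xi-a$ has mean $-(I+\Sigma\Gamma)^{-1}a$ and covariance $\Pi_\Sigma\Gamma\Pi_\Sigma$. This proves the first identity in \eqref{eq:bayesregret}, and averaging over $\mu_\Sigma$ proves the second. It follows that $f(\Sigma)=\min_{\Sigma'}[\tr(G(\Sigma')\Sigma)+g(\Sigma')]$, which is concave. Finally, the derivative of $\Pi_\Sigma$ in a symmetric direction $\Delta$ is $(I+\Sigma\Gamma)^{-1}\Delta(I+\Gamma\Sigma)^{-1}$, so that of $f$ is $\tr(G(\Sigma)\Delta)$.
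\end{proof}

\section{Optimal Agnostic Strategies}\label{sec:agnostic}

\subsection{Multiplicative Regret}
By \eqref{eq:bayesregret}, the multiplicative regret of $\cB_\Sigma$ is constant in $a$ exactly when
\begin{equation}\label{eq:equalizer}
G(\Sigma)=\frac{g(\Sigma)}{Y}\,X .
\end{equation}
This is the sufficient condition of \cite{GGFR}, in our notation. The next theorem replaces it with a necessary and sufficient condition that can always be met.

\begin{theorem}\label{thm:mult}
For every system \eqref{eq:system} satisfying \eqref{eq:ident} and all $0\le T_0<T$,
\begin{equation}\label{eq:lambda}
\MR^*=1+\lambda,\qquad \lambda=\max_{\Sigma\succeq0}\frac{f(\Sigma)}{\tr(X\Sigma)+Y},
\end{equation}
and the maximum is attained. If $\Sigma_*$ is any maximizer, then $\cB_{\Sigma_*}$ is the only strategy whose worst-case multiplicative regret equals $\MR^*$. A matrix $\Sigma\succeq0$ is a maximizer if and only if, for some number $\ell$,
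\begin{equation}\label{eq:KKT}
G(\Sigma)\preceq\ell X,\qquad(\ell X-G(\Sigma))\,\Sigma=0,\qquad g(\Sigma)=\ell Y,
\end{equation}
and in that case $\ell=\lambda$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

The optimal strategy has constant multiplicative regret on the range of $\Sigma_*$ and may do better elsewhere. If $\Sigma_*$ is invertible, it solves \eqref{eq:equalizer}. In the scalar basic model $\lambda>0$, so $\Sigma_*>0$; this proves that the root computed numerically in \cite{GGFR} exists for every horizon. Part (a) of the next theorem shows that higher dimensions behave differently.

For the basic model, put $S_\infty=R^{1/2}\Omega R^{1/2}$ and
\begin{gather*}
M_\infty=(S_\infty\Sigma_V^{1/2}+R)^\top R^{-1}(S_\infty\Sigma_V^{1/2}+R),\qquad \alpha=\tr M_\infty,\\
\eta=\tr(Q\Sigma_V^{1/2}+S_\infty),\qquad \chi=\sup_{\Theta\succ0}\tr(M_\infty\log\Theta-R\Theta).
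\end{gather*}

\begin{theorem}\label{thm:horizon}
Consider the basic model with $T_0=0$.
\begin{enumerate}
\item[(a)] Let $\omega$ be the largest eigenvalue of $R^{-1}Q$. As $T\to0$,
\[
\MR^*=1+\tfrac25\,\omega T^2+o(T^2).
\]
For all small $T$, every maximizer in \eqref{eq:lambda} has rank at most the multiplicity of $\omega$. If $Q$ is not a scalar multiple of $R$, then \eqref{eq:equalizer} has no solution $\Sigma\succeq0$ for any sufficiently small $T$.
\item[(b)] As $T\to\infty$,
\[
\MR^*=1+\frac{\alpha\big(\log T-\log\log T+\log(\eta/\alpha)\big)+\chi+o(1)}{\eta\,T}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:horizon}.
\end{proof}

For example, if $d=2$, $Q=\operatorname{diag}(2,1)$ and $R=I$, the least favorable Gaussian prior on a short horizon is supported on a line. If $d=1$, $Q=R=1$ and $\Sigma_V=\sigma^2$, part (b) reads
\[
\MR^*=1+\frac{1+\sigma}{T}\big(\log T-\log\log T+\log(1+\sigma)-1+o(1)\big).
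\]

\subsection{Additive Regret after an Observation Period}
The optimality of the flat prior was found in \cite{toy,GGFR}. Lemma~\ref{lem:reduction} yields its regret in closed form, and with it the power law in $T_0$ and the logarithmic growth in $T$ that were observed numerically in \cite{GGFR}.

\begin{theorem}\label{thm:flat}
If $T_0>0$, then
\[
\AR^*=\int_{T_0}^T\tr(M\Gamma^{-1})\,dt,
\]
and $v=L\Gamma^{-1}\xi$ attains this value. Under \eqref{eq:degree}, for fixed $T$,
\[
\lim_{T_0\to0}T_0^{m-1}\AR^*=\frac{\tr(M(0)\Gamma_0^{-1})}{m-1}.
\]
In the basic model, $\AR^*\sim\frac32\tr(M(0)\Sigma_V)\,T_0^{-2}$ as $T_0\to0$, and $\AR^*=\alpha\log T+O(1)$ as $T\to\infty$ with $T_0$ fixed.
\end{theorem}
\begin{proof}
Under $\PP_a$ we have $\Gamma^{-1}\xi-a\sim\cN(0,\Gamma^{-1})$, so this strategy has the stated regret at every $a$. Conversely, $\AR^*\ge f(sI)$ by Lemma~\ref{lem:bayes}, and $\Pi_{sI}\uparrow\Gamma^{-1}$ as $s\to\infty$. The limit in $T_0$ follows from Lemma~\ref{lem:reduction}(iv). The estimate in $T$ follows from \eqref{eq:long} in Appendix~\ref{app:horizon}, which gives $\Gamma(t)^{-1}=t^{-1}I+O(t^{-2})$ for $t\ge T_0$.
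\end{proof}

\subsection{Additive Regret without an Observation Period}
Now let $T_0=0$ and assume \eqref{eq:degree}. When $L(0)\ne0$, the integral in Theorem~\ref{thm:flat} diverges and no strategy has bounded additive regret. We therefore ask how slowly the regret can grow with $|a|$. Gaussian priors do poorly by this measure: if $L(0)$ is injective, as in the basic model, then $G(\Sigma)\succ0$, and the regret \eqref{eq:bayesregret} is quadratic in every direction.

Fix a maximizer $\Sigma_*$ in \eqref{eq:lambda} and a number $\kappa\ge1$. Define the threshold
\[
r_\kappa(t)=\sqrt{2(m-1)\log(T/t)}+\kappa,\qquad 0<t\le T,
\]
and let $\cT_\kappa$ be the strategy with
\begin{equation}\label{eq:threshold}
v(t)=\begin{cases}
L(t)\Pi_{\Sigma_*}(t)\,\xi(t)&\text{if }\ |\Gamma(t)^{-1/2}\xi(t)|\le r_\kappa(t),\\[2pt]
L(t)\Gamma(t)^{-1}\xi(t)&\text{otherwise.}
\end{cases}
\end{equation}
It uses the prior of Theorem~\ref{thm:mult} while the data are consistent with a small drift, and the flat prior when they are not. For $|a|>1$ put
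\[
\tau(a)=\left(\frac{\beta\log|a|}{a^\top\Gamma_0a}\right)^{1/m},\qquad\beta=4-\frac4m .
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:degree} and $T_0=0$. The error terms below refer to $|a|\to\infty$ and are uniform in the direction of $a$.
\begin{enumerate}
\item[(a)] If a strategy $u$ has finite cost for at least one value of the drift, then
\[
\AR_u(a)\ge|L(0)a|^2\,\tau(a)-o\big(|a|^2\tau(a)\big).
\]
\item[(b)] For each fixed $\kappa\ge1$,
\[
\AR_{\cT_\kappa}(a)=|L(0)a|^2\,\tau(a)+o\big(|a|^2\tau(a)\big).
\]
\item[(c)] There is a constant $C$ such that, for all $\kappa\ge1$ and all $a\in\R^d$,
\[
\MR_{\cT_\kappa}(a)\le\MR_{\cB_{\Sigma_*}}(a)+C\kappa^{-2}\le\MR^*+C\kappa^{-2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In the basic model the optimal additive regret is therefore
\[
(2+o(1))\,\big|(I-\sech(T\Omega))R^{1/2}a\big|^2\left(\frac{\log|a|}{a^\top\Sigma_V^{-1}a}\right)^{1/3},
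\]
of which \eqref{eq:headline} is the scalar case. For $k=2$, the scale $|a|^2\tau(a)$ becomes $|a|^{8/5}(\log|a|)^{1/5}$.

One can think of $\tau(a)$ as the shortest affordable reaction time. Until then the controller loses $|L(0)a|^2$ per unit time, and reacting sooner would produce false alarms of infinite expected cost. The logarithm is the price of not knowing the size of the drift. Indeed, if a bound $|a|\le\rho$ is given, \eqref{eq:bayesregret} shows that $\cB_{\rho^2I}$ has regret at most
\[
f(\rho^2I)\le C\int_0^T\min(\rho^2,t^{-m})\,dt=O(\rho^{2-2/m}).
\]

By (b), $\MR_{\cT_\kappa}(a)\to1$ as $|a|\to\infty$. When $L(0)$ is injective, no strategy can combine this with worst-case multiplicative regret exactly $\MR^*$, because of the uniqueness in Theorem~\ref{thm:mult}. Some loss in (c) is thus unavoidable.

\section{Conclusions}\label{sec:conclusions}
For linear systems with an identifiable constant drift, the optimal strategy for multiplicative regret is always Bayesian, as was suggested in \cite{GGFR}, although its regret need not be constant. Under \eqref{eq:degree}, an arbitrarily small concession in that criterion reduces the additive regret from quadratic growth to the least growth that any strategy can achieve.

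Two questions remain open here. If \eqref{eq:degree} fails, different components of the drift become visible at different rates, and we do not know whether one strategy can be asymptotically best in every direction. We also have not determined whether a heavy-tailed prior yields a Bayesian strategy with the properties in Theorem~\ref{thm:main}(b) and (c).

\appendix
\section{Proof of Lemma \ref{lem:reduction}}\label{app:reduction}
\emph{Part (i).} The pair $(q^0,y^0)$, with $q^0=q-q^u$, solves \eqref{eq:system} with zero control. The process $p^0=p-q^u$ satisfies
\[
dp^0=Ap^0\,dt+K\Sigma_V^{1/2}dZ,\qquad dZ=\Sigma_V^{-1/2}(dy^0-Hp^0\,dt).
\]
These linear equations determine $Z$ causally from $y^0$, and $y^0$ causally from $Z$. Hence $Z$ does not depend on $u$ and generates $(\cF_t)$.

By the equation for $\Phi$, the process $p^0+\Phi a$ solves the Kalman--Bucy equation for $(q^0,y^0)$ with drift $a$. The Kalman--Bucy theorem \cite{LS} then gives two facts under $\PP_a$. The error $q^0-p^0-\Phi a$ at time $t$ is $\cN(0,P(t))$ and independent of $\cF_t$. The normalized innovation $\nu(t)=Z(t)-\int_0^tha\,ds$ is a standard $(\cF_t)$-Wiener process. The law of $\xi$ follows from the second fact, and \eqref{eq:LR} is the Cameron--Martin formula.

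\emph{Parts (ii) and (iii).} A strategy $u$ determines $v$ through \eqref{eq:uv}. Conversely, given $v$, we recover $u$ by solving the pathwise linear equation
\[
\dot q^u=Aq^u-BR^{-1}B^\top S(q^u+p^0)-BR^{-1/2}v,\qquad q^u(T_0)=0 .
\]
Both maps are causal. By Gronwall's inequality, the $L^2[T_0,T]$ norm of either of $u,v$ is at most a constant times the sum of the norms of the other and of $p^0$. Since $\E_a\int|p^0|^2dt<\infty$, it follows that $\E_a\int|u|^2dt$ and $\E_a\int|v|^2dt$ are finite together. If they are infinite, so are both sides of \eqref{eq:regret}. We may therefore assume that they are finite.

Let $\hat q=p+\Phi a$. Then
\[
d\hat q=(A\hat q+Bu+Da)\,dt+K\Sigma_V^{1/2}d\nu,\qquad\E_a[q^\top Qq]=\E_a[\hat q^\top Q\hat q]+\tr(QP).
\]
Put $F(t,x)=x^\top Sx+2x^\top Ua+a^\top Na$. The equations for $S,U,N$ give $F(T,\cdot)=0$ and
\begin{equation}\label{eq:square}
\partial_tF+(\nabla_xF)^\top(Ax+Bu+Da)+x^\top Qx+u^\top Ru=\big|R^{1/2}u+R^{-1/2}B^\top(Sx+Ua)\big|^2 .
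\end{equation}
At $x=\hat q$ the right side is $|v-La|^2$. We apply It\^o's formula to $F(t,\hat q)$. The stochastic integral has mean zero because $\E_a\int|\hat q|^2dt<\infty$, so
\[
J_u(a)=\E_aF(T_0,\hat q(T_0))+\int_{T_0}^T\tr(QP+SK\Sigma_VK^\top)\,dt+\E_a\int_{T_0}^T|v-La|^2dt .
\]
The first two terms do not depend on $u$, and the opponent makes the third vanish by choosing $v=La$. This proves \eqref{eq:regret}.

Let $\Psi(t)=\int_0^te^{As}D\,ds$. The vector $\hat q(T_0)$ has mean $\Psi(T_0)a$ and a covariance $\Xi$ that does not depend on $a$. Hence $J_o(a)=a^\top Xa+Y$ with
\begin{equation}\label{eq:XY}
\begin{aligned}
X&=(\Psi^\top S\Psi+\Psi^\top U+U^\top\Psi+N)(T_0),\\
Y&=\tr(S(T_0)\Xi)+\int_{T_0}^T\tr(QP+SK\Sigma_VK^\top)\,dt .
\end{aligned}
\end{equation}
When $T_0=0$ we have $X=N(0)$ and $\Xi=0$.

Since $\Sigma_W\succ0$, the matrix $P\succeq0$ cannot vanish on an interval, so $Y>0$. By \eqref{eq:square}, $a^\top Xa$ is the minimum cost for the noiseless system $\dot x=Ax+Bu+Da$ with $x(T_0)=\Psi(T_0)a$, and this minimum is attained. If it is zero, then $x$ and $u$ vanish on $[T_0,T]$. Then $Da=0$, and $a=0$ by \eqref{eq:ident}. Thus $X\succ0$.

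\emph{Part (iv).} Variation of constants gives
\begin{equation}\label{eq:volterra}
H\Phi(t)=H\Psi(t)-\int_0^tHe^{A(t-s)}K(s)\,H\Phi(s)\,ds .
\end{equation}
If $a^\top\Gamma(t)a=0$ for some $t>0$, then $H\Phi a$ vanishes on $[0,t]$, and so does $H\Psi a$. Differentiating at zero gives $HA^jDa=0$ for all $j$, so $a=0$.

Under \eqref{eq:degree}, $H\Psi(t)=HA^{k-1}D\,t^k/k!+O(t^{k+1})$. Gronwall's inequality in \eqref{eq:volterra} gives $H\Phi(t)=O(t^k)$, so the integral there is $O(t^{k+1})$. Thus $H\Phi$ has the same expansion as $H\Psi$, and integrating $h^\top h$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:mult}}\label{app:mult}
For $\Sigma\ne0$ and $t>0$,
\[
\frac{\|\Pi_\Sigma(t)\|}{\|\Sigma\|}\le\min\Big(1,\frac{\|\Gamma(t)^{-1}\|}{\|\Sigma\|}\Big).
\]
By dominated convergence, $f(\Sigma)=o(\|\Sigma\|)$ as $\|\Sigma\|\to\infty$. Since $X\succ0$ and $Y>0$, the ratio in \eqref{eq:lambda} is continuous, nonnegative, and tends to zero at infinity. It therefore attains its maximum $\lambda$.

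Let $\Sigma_*$ be a maximizer. The function $f(\Sigma)-\lambda(\tr(X\Sigma)+Y)$ is nonpositive on the semidefinite cone and vanishes at $\Sigma_*$. Its gradient there is $G(\Sigma_*)-\lambda X$. Differentiating in the directions $xx^\top$ gives $G(\Sigma_*)\preceq\lambda X$. Differentiating in the directions $\pm\Sigma_*$ gives $\tr((\lambda X-G(\Sigma_*))\Sigma_*)=0$, and since both factors are positive semidefinite, their product is zero. By \eqref{eq:bayesregret},
\[
g(\Sigma_*)=f(\Sigma_*)-\lambda\tr(X\Sigma_*)=\lambda Y .
\]
So \eqref{eq:KKT} holds with $\ell=\lambda$. In particular, $\AR_{\cB_{\Sigma_*}}(a)\le\lambda J_o(a)$ for every $a$.

Now suppose that a strategy $u$ satisfies $\sup_a\MR_u(a)=1+\lambda'$ with $\lambda'\le\lambda$. By Lemma~\ref{lem:bayes},
\[
f(\Sigma_*)\le\int\AR_u\,d\mu_{\Sigma_*}\le\lambda'\big(\tr(X\Sigma_*)+Y\big)\le\lambda\big(\tr(X\Sigma_*)+Y\big)=f(\Sigma_*).
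\]
Equality holds throughout, so $\lambda'=\lambda$ and $u=\cB_{\Sigma_*}$. This proves \eqref{eq:lambda} and uniqueness.

Finally, suppose that $(\Sigma,\ell)$ satisfies \eqref{eq:KKT}. The first identity in \eqref{eq:bayesregret} gives $\MR_{\cB_\Sigma}\le1+\ell$, so $\lambda\le\ell$. The second gives $f(\Sigma)=\ell(\tr(X\Sigma)+Y)$, so $\ell\le\lambda$ and $\Sigma$ is a maximizer. \qed

\section{Proof of Theorem \ref{thm:horizon}}\label{app:horizon}
In this appendix, $c$, $C$ and all implied constants depend only on $Q,R,\Sigma_V,\Sigma_0$.

\emph{Part (a).} We have $\Phi(t)=tI+O(t^2)$. By \eqref{eq:explicit}, $S(t)=(T-t)Q+O(T^3)$ and $U(t)=\frac12(T-t)^2Q+O(T^4)$. Therefore, uniformly for $0\le t\le T$ as $T\to0$,
\[
L(t)=\tfrac12(T^2-t^2)R^{-1/2}Q+O(T^3),\qquad ct^3I\preceq\Gamma(t)\preceq Ct^3I .
\]
Integrating $M$, and using \eqref{eq:explicit} and \eqref{eq:XY}, we obtain
\[
G(0)=\tfrac2{15}T^5QR^{-1}Q+O(T^6),\qquad X=\tfrac13T^3Q+O(T^5),\qquad Y=O(T).
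\]
Since $f(\Sigma)\le\tr(G(0)\Sigma)\le CT^2\tr(X\Sigma)$, we have $\lambda=O(T^2)$. Also $\lambda>0$, because $f(I)>0$.

Let $\Sigma_*$ be any maximizer and $s=\|\Sigma_*\|>0$. On $[T/4,T/2]$ we have $M\succeq cT^4I$ and $cT^3I\preceq\Gamma\preceq CT^3I$. By \eqref{eq:Pinorm},
\[
g(\Sigma_*)\ge cT^8\Big(\frac{s}{1+CT^3s}\Big)^2=cT^2\Big(\frac{T^3s}{1+CT^3s}\Big)^2 .
\]
But $g(\Sigma_*)=\lambda Y=O(T^3)$ by \eqref{eq:KKT}. Hence $T^3s\to0$, uniformly over maximizers. It follows that $(I+\Sigma_*\Gamma)^{-1}\to I$ uniformly on $[0,T]$, so $G(\Sigma_*)=G(0)+o(T^5)$. Writing $\widetilde G=X^{-1/2}G(\Sigma_*)X^{-1/2}$, we conclude that
\[
T^{-2}\widetilde G\longrightarrow\tfrac25\,Q^{1/2}R^{-1}Q^{1/2}.
\]

By \eqref{eq:KKT}, $\lambda I-\widetilde G$ is positive semidefinite and annihilates the range of $X^{1/2}\Sigma_*\ne0$. So $\lambda$ is the largest eigenvalue of $\widetilde G$, and $T^{-2}\lambda\to\frac25\omega$. By continuity of eigenvalues, its multiplicity for small $T$ is at most that of $\omega$. This bounds the rank of $\Sigma_*$.

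A solution of \eqref{eq:equalizer} satisfies \eqref{eq:KKT}, so it is a maximizer with $\widetilde G=\lambda I$. For small $T$ this forces $\omega$ to have multiplicity $d$, that is, $Q=\omega R$.

\emph{Part (b).} Here $\dot P=I-P\Sigma_V^{-1}P$. Solutions of this Riccati equation preserve the semidefinite order, so comparison with two explicit solutions gives
\[
\Sigma_V^{1/2}\tanh(t\Sigma_V^{-1/2})\preceq P(t)\preceq\Sigma_V^{1/2}\coth(t\Sigma_V^{-1/2}).
\]
Thus $P\to\Sigma_V^{1/2}$ and $K\to\Sigma_V^{-1/2}\succ0$ exponentially fast. Since $\dot\Phi=I-K\Phi$, also $\Phi\to\Sigma_V^{1/2}$ and $h\to I$ exponentially fast. Together with \eqref{eq:explicit} and \eqref{eq:XY}, this gives a constant $b$ such that
\begin{equation}\label{eq:long}
\begin{gathered}
\|\Gamma(t)-tI\|\le b,\qquad M(t)=M_\infty+O\big(e^{-ct}+e^{-c(T-t)}\big),\\
X=TR+O(1),\qquad Y=\eta T+O(1).
\end{gathered}
\end{equation}
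We have $\alpha>0$ because $S_\infty\Sigma_V^{1/2}+R$ has positive trace. The number $\chi$ is finite because $\tr(M_\infty\log\Theta-R\Theta)\le\alpha\log\|\Theta\|-c\|\Theta\|$.

Let $\Sigma\succeq0$, $s=\|\Sigma\|$ and $\bar\Pi(t)=(I+t\Sigma)^{-1}\Sigma$. Then
\[
\int_0^T\bar\Pi\,dt=\log(I+T\Sigma),\qquad\Pi_\Sigma-\bar\Pi=\Pi_\Sigma(tI-\Gamma)\bar\Pi .
\]
By \eqref{eq:Pinorm}, both $\|\Pi_\Sigma\|$ and $\|\bar\Pi\|$ are at most $\varphi(t)=s/(1+s(t-b)_+)$. We have $\varphi\le s$, $\int_0^T\varphi\le bs+\log(1+sT)$ and $\int_0^\infty\varphi^2\le bs^2+s$. Hence, for $T\ge2$,
\begin{equation}\label{eq:fapprox}
f(\Sigma)\le C(s+\log T),\qquad f(\Sigma)=\tr\big(M_\infty\log(I+T\Sigma)\big)+O(s+s^2).
\end{equation}

Taking $\Sigma=I$ in \eqref{eq:lambda} shows that $\lambda\ge c\,T^{-1}\log T$ for large $T$. The norm $s$ of a maximizer therefore satisfies $c(1+s)\log T\le C(s+\log T)$, so $s\le s_0$ for a constant $s_0$ and all large $T$. The first bound in \eqref{eq:fapprox} now gives $\lambda\le C\,T^{-1}\log T$. In particular, $\lambda\to0$ and $\lambda T\to\infty$.

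By the definition of $\lambda$,
\[
\lambda Y=\max_{\Sigma\succeq0,\ \|\Sigma\|\le s_0}\big[f(\Sigma)-\lambda\tr(X\Sigma)\big].
\]
On this set, the errors from \eqref{eq:fapprox} and from replacing $X$ by $TR$ are $O(\|\Sigma\|)$, which is uniformly $o(\lambda T\tr(R\Sigma))$. With $\Theta=\lambda T\Sigma$, the bracket thus equals
\begin{equation}\label{eq:bracket}
\alpha\log(1/\lambda)+\tr\big(M_\infty\log(\lambda I+\Theta)\big)-(1+o(1))\tr(R\Theta).
\end{equation}
Each fixed $\Theta\succ0$ is allowed for large $T$, so $\lambda Y\ge\alpha\log(1/\lambda)+\chi-o(1)$. For the reverse bound, fix $\delta\in(0,1)$ and apply the definition of $\chi$ to $(1-\delta)(\lambda I+\Theta)$. For large $T$, this bounds the last two terms of \eqref{eq:bracket} by $\chi-\alpha\log(1-\delta)+\lambda\tr R$. Since $\delta$ is arbitrary and $\lambda Y=\lambda\eta T+o(1)$,
\[
\lambda\eta T=\alpha\log(1/\lambda)+\chi+o(1).
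\]
Our two bounds on $\lambda$ give $\log(1/\lambda)\sim\log T$, so $\lambda\sim\alpha\log T/(\eta T)$. Hence $\log(1/\lambda)=\log T-\log\log T+\log(\eta/\alpha)+o(1)$. Substituting this in the last display proves (b). \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Constants may now depend on the system and on $T$. They depend on $\kappa$ or $\delta$ only when a subscript says so. By Lemma~\ref{lem:reduction}(iv),
\begin{equation}\label{eq:Gammabounds}
ct^mI\preceq\Gamma(t)\preceq Ct^mI\qquad(0\le t\le T).
\end{equation}
Write $\tau=\tau(a)$. It is comparable to $|a|^{-2/m}(\log|a|)^{1/m}$, so
\begin{equation}\label{eq:tau}
\tau\to0,\qquad|a|^{-2/m}=o(\tau),\qquad\tau^{1-m}=o(|a|^2\tau),\qquad\log(1/\tau)\sim\tfrac2m\log|a| .
\end{equation}

\emph{Part (a).} Suppose that $\AR_u(a_0)<\infty$. Fix $\delta\in(0,1)$, and let $t_1=(1-\delta)\tau$ and
\[
\gamma=(a-a_0)^\top\Gamma(t_1)(a-a_0)=(1+o(1))(1-\delta)^m\beta\log|a| .
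\]
Let $\Lambda$ be the density of $\PP_a$ with respect to $\PP_{a_0}$ on $\cF_{t_1}$. By \eqref{eq:LR},
\[
\log\Lambda=(a-a_0)^\top\big(\xi(t_1)-\Gamma(t_1)a\big)+\gamma/2,
\]
which has law $\cN(\gamma/2,\gamma)$ under $\PP_a$. Chebyshev's inequality gives $\PP_a(\Lambda>|a|^{\beta/2})\to0$.

For $t\le t_1$, the event $E_t=\{|v(t)-L(t)a_0|>\delta|a|\}$ belongs to $\cF_{t_1}$, so
\[
\PP_a(E_t)\le\PP_a(\Lambda>|a|^{\beta/2})+|a|^{\beta/2}\,\PP_{a_0}(E_t).
\]
Markov's inequality and \eqref{eq:regret} give $\int_0^{t_1}\PP_{a_0}(E_t)\,dt\le\AR_u(a_0)/(\delta|a|)^2$. Since $\beta/2-2=-2/m$, we obtain from \eqref{eq:tau} that
\[
\int_0^{t_1}\PP_a(E_t)\,dt\le o(\tau)+\delta^{-2}\AR_u(a_0)\,|a|^{-2/m}=o(\tau).
\]
For large $|a|$ and $t\le t_1$, continuity of $L$ shows that, outside $E_t$,
\[
|v(t)-L(t)a|\ge|L(t)(a-a_0)|-\delta|a|\ge|L(0)a|-2\delta|a| .
\]
Therefore
\[
\AR_u(a)\ge(1-\delta-o(1))\,\tau\,\big(|L(0)a|-2\delta|a|\big)_+^2\ge|L(0)a|^2\tau-(C\delta+o(1))|a|^2\tau .
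\]
As $\delta$ is arbitrary, (a) follows.

\emph{The cost above the threshold.} Put $z(t)=\Gamma(t)^{-1/2}\xi(t)$ and $\theta(t)=\Gamma(t)^{1/2}a$. Under $\PP_a$, the vector $\zeta(t)=z(t)-\theta(t)$ is standard normal for each $t>0$. By \eqref{eq:regret} and \eqref{eq:threshold}, the regret of $\cT_\kappa$ is $I_1(a)+I_2(a)$, where
\begin{align*}
I_1(a)&=\int_0^T\E_a\big[\,|L\Gamma^{-1/2}\zeta|^2;\ |z|>r_\kappa\big]\,dt,\\
I_2(a)&=\int_0^T\E_a\big[\,|L(\Pi_{\Sigma_*}\xi-a)|^2;\ |z|\le r_\kappa\big]\,dt .
\end{align*}
We claim that, for all $a$ and all $\kappa\ge1$,
\begin{equation}\label{eq:I1}
I_1(a)\le C\kappa^{-2}+C\,(|a|/\kappa)^{2-2/m}\,\mathbf 1_{\{|a|\ge c\kappa\}} .
\end{equation}
By \eqref{eq:Gammabounds}, $|L\Gamma^{-1/2}\zeta|^2\le Ct^{-m}|\zeta|^2$. We split the time integral according to the size of $\theta(t)$.

Suppose first that $|\theta(t)|\le\kappa/2$, and let $x=\sqrt{2(m-1)\log(T/t)}$. Then $|z|>r_\kappa$ implies $|\zeta|>x+\kappa/2$. Integration in polar coordinates gives $\E[|\zeta|^2;|\zeta|>r]\le C(1+r)^de^{-r^2/2}$ for $r\ge0$. Since $e^{-x^2/2}=(t/T)^{m-1}$ and $\kappa\ge1$, the integrand of $I_1$ is at most
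\[
C\,t^{-1}(1+\kappa)^de^{-\kappa^2/8}(1+x)^de^{-x/2}.
\]
We have $dt/t=-x\,dx/(m-1)$, so these times contribute at most
\[
C(1+\kappa)^de^{-\kappa^2/8}\int_0^\infty x(1+x)^de^{-x/2}\,dx\le C\kappa^{-2}.
\]

If instead $|\theta(t)|>\kappa/2$, then \eqref{eq:Gammabounds} gives $t\ge c(\kappa/|a|)^{2/m}$. Such a time exists in $[0,T]$ only if $|a|\ge c\kappa$. At these times we bound the integrand by $Ct^{-m}$, whose integral over them is at most $C(|a|/\kappa)^{2-2/m}$. This proves \eqref{eq:I1}.

\emph{Part (c).} By \eqref{eq:I1} and Lemma~\ref{lem:reduction}(iii),
\[
I_1(a)\le C\kappa^{-2}(1+|a|^2)\le C\kappa^{-2}J_o(a).
\]
Dropping the restriction on $z$ gives $I_2(a)\le\AR_{\cB_{\Sigma_*}}(a)$. Both integrals are finite, so the progressively measurable process \eqref{eq:threshold} has square-integrable paths and does define a strategy. Dividing by $J_o(a)$ and using Theorem~\ref{thm:mult} proves (c).

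\emph{Part (b).} Fix $\kappa$. By \eqref{eq:I1} and \eqref{eq:tau}, $I_1(a)=O(|a|^{2-2/m})=o(|a|^2\tau)$. On the event $|z|\le r_\kappa$,
\[
|L\Pi_{\Sigma_*}\xi|\le C\|\Sigma_*\|\,t^{m/2}r_\kappa(t)\le C_\kappa .
\]
Hence
\begin{equation}\label{eq:I2}
I_2(a)\le\int_0^T\big(|L(t)a|+C_\kappa\big)^2\,\PP_a\big(|z(t)|\le r_\kappa(t)\big)\,dt .
\end{equation}
Fix $\delta\in(0,1)$ and let $t_2=(1+\delta)\tau$. The interval $[0,t_2]$ contributes at most $(1+\delta)|L(0)a|^2\tau+o(|a|^2\tau)$ to \eqref{eq:I2}.

At time $t_2$, Lemma~\ref{lem:reduction}(iv) and \eqref{eq:tau} give
\[
|\theta(t_2)|^2\sim(1+\delta)^m\beta\log|a|,\qquad r_\kappa(t_2)^2\sim2(m-1)\cdot\tfrac2m\log|a|=\beta\log|a| .
\]
Since $m>2$, we have $r_\kappa(t_2)\le|\theta(t_2)|/(1+\delta)$ for large $|a|$. This inequality persists on $[t_2,T]$, because $r_\kappa$ decreases and $|\theta(t)|^2=a^\top\Gamma(t)a$ is nondecreasing. On that interval, $|z|\le r_\kappa$ therefore implies $|\zeta|\ge\delta|\theta|/(1+\delta)$. By Markov's inequality and \eqref{eq:Gammabounds}, this event has probability at most $C_\delta\,t^{-m}|a|^{-2}$. So $[t_2,T]$ contributes at most $C_{\kappa,\delta}\,\tau^{1-m}=o(|a|^2\tau)$ to \eqref{eq:I2}.

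Altogether,
\[
\AR_{\cT_\kappa}(a)\le(1+\delta)|L(0)a|^2\tau+o(|a|^2\tau).
\]
Since $\delta$ is arbitrary, this proves the upper bound in (b). The lower bound is (a). \qed

\end{document}
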